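# Counting the Linear Pieces Learned from the Boundary Points of a Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Gai and Zhang (2010) construct a piecewise linear classifier by sampling a boundary point and a direction for each training instance and clustering the results with a Dirichlet process mixture. We ask how many pieces this method learns when one piece is enough. For $n$ uniform instances in a $d$-dimensional cube, labeled by the sign of one coordinate, the answer is $n^{3(d-1)^2/(3d^2-d-1)}$ up to logarithmic factors. In the plane this is $n^{1/3}$. The cause is that boundary points are sampled repeatedly, with multiplicities that follow a power law. For $d\ge3$ we also identify the piece assigned to a typical instance. It is fitted to copies of a single boundary point, and its angle with the true boundary has an explicit limit law, which concentrates at 45 degrees in high dimension.

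## Introduction

A classifier that selects its own complexity should return a simple surface on a simple problem. The method of Gai and Zhang (2010) selects complexity in two steps. Each training instance first finds a nearby pair of oppositely labeled instances on the class boundary and reports their midpoint and difference. A Dirichlet process mixture (DPM) then groups these reports, and each group becomes a linear piece. We study the number of pieces when the two classes are separated by a hyperplane.

Under a Dirichlet process prior, $n$ observations form order $\log n$ clusters (Korwar and Hollander 1973). Miller and Harrison (2014) showed that the posterior need not recover the number of components of a finite mixture. For well-specified finite mixtures, Ascolani (2026) showed that this failure is mild: the number of clusters grows logarithmically, and the extra clusters hold a vanishing fraction of the data. These results concern independent observations. Boundary points are dependent, approach a hyperplane as $n$ grows, and are heavily tied.

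Our analysis has three parts. First, we find the power law of the ties and the limit law of the sampled directions. Second, we prove upper and lower bounds on the posterior number of pieces that match up to logarithmic factors, in every dimension $d\ge2$. Finally, for $d\ge3$ we show that most instances belong to pieces that merge no two distinct boundary points, and we derive a lower bound on the test error.

The next section treats the sampling step, and the following one treats the mixture. The longer proofs are in the appendix.

## Boundary points of a hyperplane

Fix $d\ge2$. Write $x^\perp$ for the last coordinate of $x$ and $x^\parallel$ for the others. The instances $x_1,\dots,x_n$ are independent and uniform on $\Omega=[-1/2,1/2]^d$, and the label of $x_i$ is the sign of $x_i^\perp$. Put

$$L=\log n,\quad H=n^{1/d},\quad h=1/H,\quad \bar m=n^{2/(d+1)},\quad \sigma=\frac{d-1}{2d},\quad A(m)=\Big(\frac{n^2}{m}\Big)^{\sigma}.$$

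Throughout, $n$ is large and $c,C$ are positive constants that may change between occurrences. We write $X\lesssim Y$ for $X\le L^CY$. An event has *overwhelming probability* if its failure probability decreases faster than every power of $n$.

### Sampling strategy

We recall the sampler of Gai and Zhang. For a positive instance $x_i$, let $s_i^-$ be its *nearest enemy*, that is, its nearest instance of the other class. Grow a ball through $s_i^-$ by moving its center from $s_i^-$ toward $x_i$. The first positive instance reached is $s_i^+$. For a negative instance, exchange the signs. The *support pair* $(s_i^-,s_i^+)$ gives a boundary point $b_i$ and a direction $v_i$:

$$z_i=(b_i,v_i),\qquad b_i=(s_i^++s_i^-)/2,\qquad v_i=s_i^+-s_i^-.$$

We call the distinct values among $z_1,\dots,z_n$ *sites* and index them by $a$. The *weight* $m_a$ of a site is the number of times it occurs. We write $m_i$ for the weight of the site $z_i$.

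### The power law of the weights

An instance unusually close to the hyperplane is the nearest enemy of a tall column of instances on the other side. This makes the weights very uneven.

**Theorem 1** *With overwhelming probability, $|v_i|\le Lh$ and $m_i\lesssim\bar m$ for all $i$. Moreover, the number of sites of weight at least $m$ is $\lesssim A(m)$ for all $1\le m\le n$, and is $\gtrsim A(m)$ for all $1\le m\le\bar m$.*

The proof is given in the appendix. Summing over dyadic ranges of weights gives

$$\#\{i:m_i<m\}\lesssim mA(m)\qquad(m\ge1).\tag{1}$$

Note that $\bar mA(\bar m)=n$. Thus there are $n^{(d-1)/d+o(1)}$ sites, but $n^{(d-1)/(d+1)+o(1)}$ of them carry nearly all the weight.

### The law of the directions

Suppose $x_1$ is positive, and condition on it, on the labels, and on the negative instances. By (12) in the appendix, $Hs_1^{-\perp}\to0$ and the direction of $x_1-s_1^-$ tends to the vertical, both in probability. Move $s_1^-$ to the origin and magnify by $H$. The other positive instances then converge locally to a unit-rate Poisson process on the upper half-space.

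In the limit, the growing ball reaches a point $v$ at diameter $D=|v|/\cos\phi$, where $\phi$ is the angle of $v$ with the vertical. In the coordinates $(D,\phi)$ the intensity is proportional to

$$D^{d-1}\,dD\cdot\cos^d\phi\,\sin^{d-2}\phi\,d\phi .$$

This is a product, so the point with the smallest $D$ has angular density proportional to the second factor. Substituting $\cos^2\phi$ gives:

**Theorem 2** *The vector $Hv_1$ converges in distribution to a vector with positive last coordinate, and $H(|b_1^\perp|-v_1^\perp/2)\to0$ in probability. The angle $\phi_1$ between $v_1$ and the true normal satisfies*

$$\cos^2\phi_1\Rightarrow\mathrm{Beta}\Big(\frac{d+1}2,\frac{d-1}2\Big).$$

The limit has mean $(d+1)/(2d)$ and concentrates at $1/2$ as $d$ grows.

### The spread of the sites

Call a Gaussian density $f$ of $(b,v)$ *admissible* if $b$ and $v$ are independent under it and $v$ has mean zero. Let $\|f\|$ be its maximum, and let $\tau(f)$ be the larger of the standard deviations of $b^\perp$ and $v^\perp$. The next two properties limit how well one Gaussian can fit many sites.

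**Property 1** *With overwhelming probability, every admissible $f$ has a set $T(f)$ of $\lesssim1$ sites such that, for every power of two $m\le n$,*

$$\sum_{a\notin T(f),\ m\le m_a<2m}f(z_a)\lesssim nA(m)/\tau(f).$$

**Property 2** *Fix $Q_0\ge1$ and let $L\le m\le Q_0\bar m$. With overwhelming probability there is a set $\mathcal F$ of $\gtrsim A(m)$ sites, each with $m_a\ge cm$, $|v_a|\le3h$ and $v_a^\perp\ge h$, such that every admissible $f$ satisfies*

$$\sum_{a\in\mathcal F}f(z_a)\le C\big(|\mathcal F|\,nH+L^2\|f\|\big).\tag{2}$$

*Here $c$ and $C$ depend only on $d$.*

## The number of linear pieces

### The mixture model

Gai and Zhang fit a DPM to all of $z_1,\dots,z_n$, repetitions included. A component has parameter $\theta=(\mu,w,\lambda,r,t)$ and the admissible density $f_\theta$ given by

$$b\sim N\big(\mu,(\lambda I+ww^T)^{-1}\big),\qquad v\sim N\big(0,((r+t)|w|^2I-tww^T)^{-1}\big).$$

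Under the base distribution $G_0$, the scalars $\lambda,r,t$ are gamma variables and $w$ is a nondegenerate centered Gaussian, all independent. Given these, $\mu\sim N(\mu_0,(\eta_0\lambda I+\eta_0ww^T)^{-1})$. We fix the hyperparameters and the concentration parameter $\alpha>0$ arbitrarily.

Each occupied component contributes the piece $w^T(x-\mu)=0$. Let $K$ be the number of pieces. A test point is classified by the piece of its nearest boundary point. We break ties between copies of a site uniformly at random.

### The exact exponent

Put $\beta=3d/2$ and $S=S(\theta)=1+\lambda+|w|^2+r+t$. The precision of $v$ has smallest eigenvalue $r|w|^2$, and $ue^{-u^2|v|^2/2}\le\min(u,1/|v|)$ for $u>0$. Hence

$$f_\theta(b,v)\le\lambda^{\frac{d-1}2}S^{\frac12}\big((r+t)|w|^2\big)^{\frac{d-1}2}\min(S,1/|v|)\le S^{\beta-1}\min(S,1/|v|).\tag{3}$$

An informal comparison predicts the answer. The prior tail of $S$ is exponential, so a site of weight $m\ge H$ can afford its own component with $S\approx m$. The size of this component times its density is about $m^\beta H$. Alternatively, the site can share one flat component with all lighter sites, of size about $mA(m)$ and density about $nH$. The two options balance at the weight $m_*$ defined by

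$$m_*^{\beta-1+\sigma}=n^{1+2\sigma}.$$

The number of sites of at least this weight is about

$$K_*=A(m_*)=m_*^{\beta-1}/n=n^{3(d-1)^2/(3d^2-d-1)}.\tag{4}$$

**Theorem 3** *For every $d\ge2$, with overwhelming probability the training set is such that*

$$L^{-C}K_*\le K\le L^CK_*$$

*has posterior probability at least $1-Cn^{-2}$.*

Since $K$ takes at most $n$ values, every posterior mode of $K$ obeys the same bounds. The mode is the estimate that Gai and Zhang use. Table 1 lists some exponents.

Table 1: Exponents of $n$.

| $d$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Sites | 1/2 | 2/3 | 3/4 | 9/10 |
| Learned pieces | 1/3 | 12/23 | 27/43 | 243/289 |
| Sites carrying nearly all weight | 1/3 | 1/2 | 3/5 | 9/11 |

For $d=2$ we have $m_*=\bar m$ and $K_*m_*=n$. For $d\ge3$, the ratio $\bar m/m_*$ is a positive power of $n$, and $K_*\ge\sqrt n$. In every dimension,

$$H<m_*\le\bar m<H^2\le K_*m_*.\tag{5}$$

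### A typical piece and the test error

For $d\ge3$, a typical instance has weight far above $m_*$. Its piece is therefore essentially the perpendicular bisector of its support pair.

**Theorem 4** *Let $d\ge3$. Draw the training set, and then draw the partition and component parameters from the posterior. With probability tending to one:*

*(a) The component of $z_1$ contains only copies of $z_1$. Its center is within $hn^{-c}$ of $b_1$, and the lines spanned by $w$ and $v_1$ meet at an angle at most $n^{-c}$.*

*(b) However the two sides of each piece are labeled, the test error is $\gtrsim n^{-2/(d+1)}$.*

By (a), the angle between a typical instance's piece and the true boundary follows the law in Theorem 2. For comparison with (b), a hard-margin linear SVM has expected error at most $(d+1)/(n+1)$ on this problem (Vapnik 1998).

### Properties of the posterior

We use the gamma process form of the posterior (Lo and Weng 1989; James 2005). Take a Poisson process of components $(J,\theta)$ with intensity

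$$\nu=\alpha J^{-1}e^{-J}\,dJ\,G_0(d\theta),$$

and call $J$ the *mass* of a component. Put $p(z)=\sum Jf_\theta(z)$, and reweight the law of the process by $\prod_ip(z_i)$. Given the process, each index $i$ independently chooses a component with probability $Jf_\theta(z_i)/p(z_i)$.

By the multivariate Mecke formula (Last and Penrose 2017), the resulting partition $\{C_k\}$, with sizes $n_k$, and its components have law proportional to

$$\prod_k\Big(\alpha J_k^{n_k-1}e^{-J_k}\,dJ_k\prod_{i\in C_k}f_{\theta_k}(z_i)\,G_0(d\theta_k)\Big).\tag{6}$$

The unoccupied components form an independent copy of the original process, whose total mass is $\mathrm{Gamma}(\alpha,1)$. Integrating out the masses gives exactly the DPM posterior. Given the partition and the $\theta_k$, the $J_k$ are independent $\mathrm{Gamma}(n_k,1)$ variables.

From now on, the training set satisfies Theorem 1 and Property 1. We abbreviate $T(f_\theta)$ and $\tau(f_\theta)$ to $T(\theta)$ and $\tau(\theta)$.

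**Property 3** *With overwhelming posterior probability, the total mass is at most $2n$, the unoccupied mass is at most $L^2$, and $J_k,S(\theta_k)\le L^2n_k$ for every $k$.*

The posterior rarely omits a component that would greatly increase the likelihood. This forces $p$ to be large on the data.

**Property 4** *With posterior probability $1-O(n^{-3})$:*

*(a) $p(z_i)\ge n^{-7}$ for every $i$.*

*(b) $p(z_a)\ge c\,m_a^\beta\min(m_a,1/|v_a|)$ whenever $m_a\ge L$.*

*(c) For all integers $L\le N\le n$ and $1\le U\le\min(N,H^2)$, fewer than $N$ indices satisfy both $|v_i|\le L/U$ and $p(z_i)\le L^{-d-2}N\min(\sqrt N,H)\,U^d$.*

For a set $I$ of indices, put

$$R_\theta(I)=\sum_{i\in I}f_\theta(z_i)/p(z_i).$$

Given the process, the expected number of indices in $I$ that choose $(J,\theta)$ is $JR_\theta(I)$. Properties 1 and 4(b), summed over dyadic weights, give for $m\ge H$

$$R_\theta\{i:m_i\ge m,\ z_i\notin T(\theta)\}\lesssim\frac h{\tau(\theta)}\Big(\frac{m_*}m\Big)^{\beta-1+\sigma}.\tag{7}$$

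The upper bound on $K$ rests on the fact that all components of a given scale compete for one small set of indices.

**Property 5** *Suppose the conclusions of Property 4 hold. For every $M\ge1$ there is a set $X_M$ of $\lesssim K_*M$ indices, determined by the data and $p$, such that $R_\theta(X_M^c)\le L^{-3}$ whenever $S(\theta)\le M$.*

### Differences from earlier analyses

Yang et al. (2019) bound ratios of posterior probabilities of consecutive cluster counts. Cai, Campbell, and Broderick (2021) prove that the count diverges in misspecified finite mixtures, without a rate. Theorem 3 gives a two-sided polynomial rate for dependent data. Theorem 4 shows that the surplus components hold most of the data, in contrast to the setting of Ascolani (2026).

Several ingredients have classical origins. Gaussian components can collapse onto observations (Kiefer and Wolfowitz 1956), and ties are a known danger for continuous Bayesian models (Fernández and Steel 1999). Here the posterior is proper, and the task is to determine which ties cause collapse. The function $R_\theta$ is a form of the gradient function of Lindsay (1983), and Property 4 is a posterior analogue of his optimality condition.

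Our empty-cap estimate follows the method used for random polytopes (Bárány and Larman 1988). Calka, Demichel, and Enriquez (2022) find the limit shape of the tall Voronoi cells that produce heavy weights in the plane. Flores-Velazco and Mount (2019) use the same growing ball for nearest neighbor condensation and bound the selected set in the worst case.

## Conclusion

On a flat boundary, the boundary point method learns $n^{3(d-1)^2/(3d^2-d-1)}$ pieces up to logarithmic factors, for every fixed choice of hyperparameters. The exponent results from the power law of the weights and the exponential tails of the prior. Our results describe the exact posterior for large $n$, and they do not conflict with good performance on small samples. We leave open the number of pieces when repetitions are deleted, and the test error when each piece is refitted by a linear SVM.

## Appendix

**Counting in convex sets.** We use the following Chernoff bound. A sum of independent variables in $[0,B]$ exceeds twice its mean plus $BL^2$ with probability at most $e^{-L^2}$. To prove that an event has overwhelming probability, we may use a Poisson sample of mean size $n$, since its size equals $n$ with probability at least $c/\sqrt n$.

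By John's ellipsoid theorem, a convex body contains a box, and is contained in a box, of comparable volume. Rounding these boxes gives a fixed family of $n^C$ boxes with the following properties. Every convex subset $E$ of a fixed cube lies in a member of volume at most $C(\mathrm{vol}\,E+n^{-3})$. If $\mathrm{vol}\,E\ge1/n$, then $E$ also contains a member of volume at least $c\,\mathrm{vol}\,E$. A union bound gives, with overwhelming probability:

(F1) Every convex $E\subset\Omega$ contains at most $C(n\,\mathrm{vol}\,E+L^2)$ instances. If $\mathrm{vol}\,E\ge L^{3/2}/n$, its interior contains an instance.

(F2) Every convex $E\subset\mathbb R^{2d}$ contains $\lesssim1+n^2\,\mathrm{vol}\,E$ pairs $(x_i,x_j)$ with $0<|x_i-x_j|\le Lh$.

For (F2), fix a box and group its pairs by the grid cube of side $Lh$ containing $x_i$. By (F1), truncating each group's count at $L^{2d+1}$ changes nothing. In a Poisson sample, cubes whose grid coordinates agree modulo 3 have independent counts. Apply the Chernoff bound to each of the $3^d$ classes.

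**Proof of Property 2.** Define $\ell=\min(1,hm^{1-\sigma})$, and define $\rho,\delta$ by $n\rho^{d-1}\ell=m$ and $\delta=\rho^2/\ell$. Direct substitution shows that

$$1\le n\rho^{d-1}\delta\le Q_0^3,\qquad n\delta\ge A(m),$$

and that $\delta/h$, $h/\rho$ and $\rho/\ell$ tend to zero.

Pack at least $c\rho^{1-d}$ cubical cells of side $4\rho$ into $[-1/2,1/2]^{d-1}$. Give each cell a concentric disc of radius $\rho/4$. In a Poisson sample, call a cell *good* if:

1. The only instance in cell $\times[-2\delta,0]$ is a point $s$ of disc $\times[-\delta,0]$.
2. The only positive instance within $3h$ of $s$ is a point $s+v$ with $|v^\parallel|\le h/2$ and $h\le v^\perp\le2h$.
3. The column disc $\times[\ell/4,\ell/2]$ contains at least half its expected number of instances.

The three conditions concern disjoint regions, and different cells are independent. Put $\Lambda=2n(4\rho)^{d-1}\delta$ and $g=n\delta e^{-\Lambda}$. On its allowed range, the pair $(s,v)$ of a good cell has intensity between $cn^2e^{-\Lambda}$ and $n^2e^{-\Lambda}$, with $c$ depending only on $d$. The expected number of good cells is thus at least $cg$. Since $g\gtrsim A(m)\ge n^c$, at least half that many occur with overwhelming probability.

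Let $x$ be an instance at height $u$ in the column of a good cell. Then $|x-s|^2\le\rho^2/4+(u+\delta)^2$. Any other negative instance has squared distance at least $(u+2\delta)^2$ or at least $u^2+(7\rho/4)^2$. Both are larger, because $\rho^2/4\le u\delta\le\rho^2/2$. So $s$ is the nearest enemy of $x$.

The direction of $x-s$ tends uniformly to the vertical. The growing ball therefore reaches $s+v$ at a diameter below $3h$, and by condition 2 it reaches no other instance first. Each good cell thus gives a site of weight at least $cm$. Let $\mathcal F$ be the set of these sites.

By the box family and the Chernoff bound, with overwhelming probability every convex set $E$ contains at most $C(n^2e^{-\Lambda}\mathrm{vol}\,E+L^2)$ of the pairs $(s,v)$. The change from $(s,v)$ to $(b,v)$ is linear and preserves volume. Apply this bound to $\{f>\xi\}\cap D$, where

$$D=\{-\delta\le s^\perp\le0,\ h\le v^\perp\le2h\},$$

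and integrate over $0<\xi<\|f\|$. This gives

$$\sum_{a\in\mathcal F}f(z_a)\le Cn^2e^{-\Lambda}\int_Df+CL^2\|f\|.$$

Given $b$, the set $D$ confines $v^\perp$ to an interval of length at most $2\delta$ inside $[h,2h]$. Every centered normal density is below $1/(2h)$ there, so $\int_Df\le\delta H$. Finally, $n^2e^{-\Lambda}\delta H=gnH\le C|\mathcal F|nH$. Q.E.D.

**Proof of Theorem 1.** The lower bound follows from Property 2, applied at powers of two with $Q_0$ a large constant.

For the upper bounds, note that a support pair lies on a ball whose center is in $\Omega$ and whose interior contains no instance. A constant fraction of this ball lies in $\Omega$. By (F1) its radius is at most $CL^{3/(2d)}h$, so

$$|v_i|\le Lh,\qquad|b_i^\perp|\le Lh.\tag{8}$$

Now let $x$ be a positive instance at height $u$, with nearest enemy $s$ at depth $\delta$. The negative case is symmetric. The ball centered at $x$ through $s$ cuts an empty cap from the lower half-space. Its depth $\Delta$ and base radius $\rho$ satisfy

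$$\Delta\ge\delta,\qquad\rho^2=\Delta(2u+\Delta)\ge|x^\parallel-s^\parallel|^2.\tag{9}$$

Shrinking the cap about $(x^\parallel,0)$ by a constant factor and keeping one orthant gives a subset of $\Omega$. Hence (F1) implies

$$\rho^{d-1}\Delta\lesssim1/n.\tag{10}$$

From (9) and (10) we obtain

$$\delta\lesssim h,\qquad\rho\lesssim(n\delta)^{-1/(d-1)},\qquad u\le\rho^2/\delta,\tag{11}$$

and, since $\rho^{d+1}\le C\rho^{d-1}\Delta$,

$$|x^\parallel-s^\parallel|\lesssim n^{-1/(d+1)},\qquad u\delta\lesssim n^{-2/(d+1)}.\tag{12}$$

Each of (11) and (12) confines $x$ to a cylinder above $s$. By (F1), the number of instances with nearest enemy $s$ is therefore $\lesssim(h/\delta)^{1/\sigma}$, and also $\lesssim\bar m$.

If $m_a\ge m$, one member of the support pair of $a$ is the nearest enemy of at least $m/2$ instances. Thus $m\lesssim\bar m$, and that member lies within

$$\delta_m=L^Chm^{-\sigma}=L^CA(m)/n$$

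of the hyperplane. By (F1) there are $\lesssim A(m)$ such instances, and each has $\lesssim1$ instances within distance $Lh$. Q.E.D.

**Proof of Property 1.** By the last proof, every site of weight at least $m$ lies in one of the two slabs $|b^\perp\pm v^\perp/2|\le\delta_m$. Fix one slab $D$. The linear map $(s^-,s^+)\mapsto(b,v)$ preserves volume. By (F2), the number of sites in $D\cap\{f>\xi\}$ is at most

$$L^C+L^Cn^2\,\mathrm{vol}(D\cap\{f>\xi\}).$$

Put into $T(f)$ the $\lceil L^C\rceil$ sites of $D$ with the largest values of $f$, or all of them if there are fewer. For the remaining sites, the same bound holds without its first term, for every $\xi$. Integrating over $\xi$ bounds their sum of $f$-values by $L^Cn^2\int_Df\lesssim n^2\delta_m/\tau(f)$. Repeat this for the $O(L)$ slabs. Q.E.D.

**Proof of Property 3.** The statements about masses follow from

$$P\big(\mathrm{Gamma}(k,1)>2k+u\big)\le e^{-u/2}.$$

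The data are bounded, so restricting $\theta$ to a fixed compact set shows that the marginal likelihood of $C_k$ is at least $c^{n_k}$. Under $G_0$, the variable $S$ has an exponential tail. By (3) and the Cauchy–Schwarz inequality, given the partition,

$$P\big(S(\theta_k)>L^2n_k\big)\le c^{-n_k}E_{G_0}\big[S^{\beta n_k};\,S>L^2n_k\big]\le(Cn_k)^{\beta n_k}e^{-cL^2n_k}.$$

A union bound over at most $n$ components finishes the proof. Q.E.D.

**Proof of Property 4.** Let $B$ be a set of components with $J\ge1$, determined by the data. The Mecke formula states that the expected sum over the points of a Poisson process equals the $\nu$-integral of the expectation with one point added. Adding $(J,\theta)$ multiplies the likelihood by $\prod_i(1+Jf_\theta(z_i)/p(z_i))$. Under the posterior we therefore have

$$E\int_B\prod_i\Big(1+\frac{Jf_\theta(z_i)}{p(z_i)}\Big)d\nu=E\,\#\{\text{components in }B\}\le n+\alpha,$$

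since $n+\alpha$ is the expected total mass. By Markov's inequality, with probability at least $1-2n^{-5}$,

$$\nu(B)\,\inf_B\prod_i\Big(1+\frac{Jf_\theta(z_i)}{p(z_i)}\Big)\le n^6.\tag{13}$$

A fixed compact $B$ of positive measure gives (a).

Now let $L\le N\le n$. Let $\theta_0$ have bounded $\mu$, with $S(\theta_0)\le CN$ and $\lambda,|w|^2,r,t\ge1/n$. Take $B$ to consist of $J\in[N,N+1]$ and $\theta$ within $n^{-10}$ of $\theta_0$. The form of $G_0$ gives $\nu(B)\ge n^{-C}e^{-CN}$, and on $B$ we have $f_\theta(z_i)\ge f_{\theta_0}(z_i)/2$ for every $i$. Since $N\ge L$, inequality (13) yields

$$\prod_i\Big(1+\frac{Nf_{\theta_0}(z_i)}{2p(z_i)}\Big)\le e^{CN}.$$

Thus, for a small constant $c$, fewer than $N$ indices have $p(z_i)\le cNf_{\theta_0}(z_i)$.

For (b), take $N=m_a$, $\mu=b_a$, $w$ parallel to $v_a$, and

$$\lambda=|w|^2=t=m_a,\qquad r=\min\big(m_a,\,1/(m_a|v_a|^2)\big).$$

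Then $f_{\theta_0}(z_a)\ge c\,m_a^{\beta-1}\min(m_a,1/|v_a|)$, and $N$ indices share this site.

For (c), take $\mu=0$, $\lambda=1$, $w$ vertical, and

$$|w|^2=\min(N,H^2)/L^2,\qquad r=t=U^2/\min(N,H^2).$$

By (8), $f_{\theta_0}(z_i)\ge c|w|(U/L)^d$ whenever $|v_i|\le L/U$.

We have used $O(n^2)$ sets $B$, so the total failure probability is $O(n^{-3})$. Q.E.D.

**Proof of Property 5.** Let $S(\theta)\le M$, so that $\tau(\theta)\ge M^{-1/2}$. Let $Q$ be a sufficiently large power of $L$. We choose $X_M$ so that each site of $T(\theta)$ contributes at most $C/Q$ to $R_\theta(X_M^c)$, and all other sites together contribute $\lesssim n^{-c}$. This suffices.

By (3) and Property 4(b), a site of weight at least $QM$ contributes at most $C(M/m_a)^{\beta-1}\le C/Q$.

*Case $M\ge m_*$.* Take $X_M=\{i:m_i<QM\}$, which has size $\lesssim K_*M$ by (1). If its complement is nonempty, then $M\lesssim\bar m$. By (7), the sites outside $T(\theta)$ contribute $\lesssim h\sqrt{\bar m}=n^{-1/(d(d+1))}$.

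*Case $M<m_*$.* Put $N=\lceil Q^3K_*M\rceil$. If $N>n$, let $X_M$ contain all indices. Otherwise let it contain the $N$ indices with the smallest $p(z_i)$, together with all indices satisfying

$$p(z_i)\le Q^2M^\beta\min(M,1/|v_i|).\tag{14}$$

By (3), a site of weight below $QM$ now contributes at most $1/Q$.

To count the indices in (14), we use

$$K_*\min(\sqrt{K_*M},H)\min(M,H)^{d-1}\ge M^{\beta-1}\qquad(1\le M\le m_*).\tag{15}$$

Indeed, the logarithm of the ratio of the two sides is concave in $\log M$. It is positive at $M=1$, and it is zero at $M=m_*$ by (4) and (5).

Group the indices by the largest power of two $U\le\min(M,1/|v_i|)$. Then $\min(M,H)/(2L)\le U\le\min(N,H^2)$. By (15), the threshold in Property 4(c) is at least $L^{-C}Q^3M^\beta U$, with $C$ independent of $Q$. For our choice of $Q$, this exceeds the right side of (14). Each of the $O(L)$ groups therefore has fewer than $N$ indices satisfying (14), and $|X_M|\lesssim K_*M$.

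It remains to treat the sites outside $T(\theta)$. Put

$$\Phi(j)=j\min(\sqrt j,H)\min(j,H)^d.$$

Property 4(c), with $U=\lfloor\min(j,H)\rfloor$, shows that the $j$-th smallest $p(z_i)$ is $\gtrsim\Phi(j)$ for $j\ge L$. Write $K_*=H^\kappa$ and $M=H^y$. Then $\Phi(K_*M)=H^{\kappa+y+\psi(y)}$, where

$$\psi(y)=\min\big((\kappa+y)/2,\,1\big)+d\min(\kappa+y,\,1)$$

is concave. Put $y_1=(2d+1)/(3d)$. For $d=2$ we have $\kappa+y_1=3/2$ and $\psi(y_1)=11/4$. For $d\ge3$ we have $\kappa\ge d/2$ and $\psi(y_1)=d+1$.

Suppose $y\le y_1$. Since $\Phi(j)/j$ is nondecreasing,

$$R_\theta(X_M^c)\lesssim M^\beta\sum_{N<j\le n}1/\Phi(j)\lesssim H^{\beta y-\psi(y)}.$$

This exponent is convex, negative at $0$, and at most $-1/4$ at $y_1$. It is therefore uniformly negative.

Suppose $y>y_1$. The values above give $\Phi(K_*M)\ge H^{\beta+1}$. Using Property 4(b) for weights at least $H$, every $i\notin X_M$ satisfies

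$$p(z_i)\gtrsim\max\big(\Phi(K_*M),\,m_i^\beta H\big)\ge\Phi(K_*M)^\gamma\,m_i^{1-\sigma}H^{1-\gamma},$$

where

$$\gamma=\frac{\beta-1+\sigma}{\beta}=1-\frac{d+1}{3d^2}.$$

By Property 1, the sites outside $T(\theta)$ contribute

$$\lesssim n^{1+2\sigma}\sqrt M\,H^{\gamma-1}\Phi(K_*M)^{-\gamma}=H^{\chi(y)},$$

where

$$\chi(y)=2d-2+y/2-\gamma\big(\kappa+y+\psi(y)-1\big).$$

The function $\chi$ is convex, so we check the two endpoints. At $M=m_*$ we have $\Phi(K_*M)=m_*^\beta H$. Hence $H^\chi=\sqrt{m_*}/H$, and $\chi<0$ by (5). At $y_1$, for $d=2$, we get $\chi=-1/48$. For $d\ge3$, the definition of $m_*$ and (4) give $\gamma(\kappa+d)=(2d-1)(1-1/\beta)$, and so

$$3d\,\chi(y_1)=\frac{(d+1)(2d+1)}{3d^2}-\frac52<0.$$

Q.E.D.

**Proof of Theorem 3.** *Upper bound.* Define the *scale* of a component as the smallest power of two that is at least $\max(J,S)$. Let $M_i$ be the scale of the component chosen by $i$. By Property 3, a component with $n_k$ members has scale at most $2L^2n_k$. Thus only $O(L)$ scales are occupied, and

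$$K\le2L^2\sum_i1/M_i.$$

By Property 5, the indices with $i\in X_{M_i}$ contribute $\lesssim K_*$ to this sum.

Given the process, the variables $\mathbf 1\{i\notin X_{M_i}\}/M_i$ are independent and lie in $[0,1]$. The sum of their means is

$$\sum_{(J,\theta)}\frac JM\,R_\theta(X_M^c)\le L^{-3}\sum_{(J,\theta)}\min(J,1),$$

where $M$ denotes the scale of $(J,\theta)$. Apply the Chernoff bound conditionally on the process. Then use $\sum\min(J,1)\le K+L^2$, which follows from Property 3. We obtain

$$K\le L^CK_*+4(K+L^2)/L+2L^4,$$

so $K\lesssim K_*$.

*Lower bound.* Let $Q$ be a large constant if $d=2$, and a large power of $L$ if $d\ge3$. Take $\mathcal F$ from Property 2 with $m=Qm_*$. Then $Q^{-\sigma}K_*\lesssim|\mathcal F|\lesssim K_*$, where the second bound comes from Theorem 1. By Property 4(b) and (4),

$$p(z_a)\ge cQ^\beta K_*m_*\,nH\qquad(a\in\mathcal F).\tag{16}$$

Put $F_0=|\mathcal F|nH/L^2$. Call a component *broad* if $\|f_\theta\|\le F_0$ and its $v^\perp$ has standard deviation at least $h/L$. Let $W$ be the total mass of broad components. We claim that

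$$W\le2K_*m_*\quad(d=2),\qquad W\le L^CK_*m_*\quad(d\ge3),\tag{17}$$

with $C$ independent of $Q$.

The first bound is Property 3, since $K_*m_*=n$. For the second, let $\theta$ be broad and let $m_0\ge m_*$. A site of $T(\theta)$ with weight at least $m_0$ contributes to $R_\theta$ an amount

$$\lesssim F_0m_a^{1-\beta}/H\lesssim(m_*/m_0)^{\beta-1}.$$

Together with (7), this gives $R_\theta\{i:m_i\ge m_0\}\le1/8$ when $m_0=L^Cm_*$ for a suitable $C$. Let $N_b$ be the number of indices choosing broad components. The Chernoff bound and (1) give

$$N_b\le L^CK_*m_*+W/4+L^2.$$

By (6), given the partition and its parameters, $W$ is at most a $\mathrm{Gamma}(N_b+\alpha,1)$ variable. So $W\le2N_b+L^2$ with overwhelming probability. These two inequalities prove (17).

Say that a component *covers* a site if the site is within Mahalanobis distance $L$ of the component's mean. A component whose $v^\perp$ has standard deviation below $h/L$ covers no site of $\mathcal F$. If $\|f_\theta\|>F_0$, apply (2) to the Gaussian with the same mean and $L^2$ times the covariance. Its maximum is $L^{-2d}\|f_\theta\|$, and at covered sites it is at least $e^{-1/2}$ times its maximum. Hence any component that is not broad covers at most $CL^{2d+2}$ sites of $\mathcal F$.

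Suppose $K\le|\mathcal F|/L^{2d+3}$. Then at least half the sites of $\mathcal F$ are covered by no occupied non-broad component. At these sites, the occupied non-broad components contribute at most $2n(L^2n)^\beta e^{-L^2/2}\le1$ to $p$. The unoccupied components contribute at most their sum of $JS^\beta$. This sum has bounded mean, so it is at most $n^2$ with probability $1-O(n^{-2})$.

Both contributions are negligible in (16), because $K_*m_*nH=n^2m_*^{1-\sigma}$. The broad components must therefore supply at least half the right side of (16) at these sites. Summing over them and using (2) gives

$$c|\mathcal F|\,Q^\beta K_*m_*\,nH\le CW|\mathcal F|\,nH,$$

with $c,C$ independent of $Q$. For large $Q$ this contradicts (17). Hence $K>|\mathcal F|/L^{2d+3}\gtrsim K_*$. Q.E.D.

**Proof of Theorem 4.** Fix a small $\varepsilon>0$. Constants multiplying $\varepsilon$ in exponents depend only on $d$. Call an index *regular* if $m_i\ge\bar mn^{-\varepsilon}$ and $v_i^\perp\ge hn^{-\varepsilon}$. By (1), Theorem 2 and exchangeability, index 1 is regular with probability tending to one.

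Given a process with total mass at most $2n$ and satisfying Property 4(a), an index chooses a component with $S\le L^2n$ that does not cover it with probability at most $2n^8(L^2n)^\beta e^{-L^2/2}$. By Property 3, we may thus assume that every index is covered by its own component. The component of a regular index then has $\tau\ge hn^{-\varepsilon}/L$.

*The component is narrow.* Write $\theta$ for the parameter chosen by $i$. Each of the following sets of regular indices has size $o(n)$ in probability.

1. Those with $z_i\notin T(\theta)$. Sum (7) over components with $\tau\ge hn^{-\varepsilon}/L$. The conditional expected number is $\lesssim n^{1+\varepsilon}(m_*n^\varepsilon/\bar m)^{\beta-1+\sigma}$. Since $d\ge3$, this is at most $n^{1-c}$ for small $\varepsilon$.
2. Those with $z_i\in T(\theta)$ whose component has at least $\bar mn^\varepsilon$ members. There are at most $n^{1-\varepsilon}/\bar m$ such components, and each holds $\lesssim\bar m$ such indices.
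3. Those with $z_i\in T(\theta)$ and $f_\theta(z_i)\le\bar m^{\beta-1}Hn^{-\beta\varepsilon}$. By Property 4(b), they contribute $\lesssim n^{-\varepsilon}$ to each $R_\theta$. Their conditional expected number is thus $\lesssim n^{1-\varepsilon}$.

By exchangeability and Property 3, with probability tending to one the component of index 1 satisfies

$$S\le L^2\bar mn^\varepsilon,\qquad f_\theta(z_1)>\bar m^{\beta-1}Hn^{-\beta\varepsilon}.$$

Compare this with (3), using $\lambda\le S$, $(r+t)|w|^2\le S^2$ and $1/|v_1|\le Hn^\varepsilon$. It follows that

$$\lambda\ge\bar mn^{-C\varepsilon},\qquad(r+t)|w|^2\ge\bar m^2n^{-C\varepsilon}.$$

Every member $j$ is covered, so $|b_j-\mu|\le n^{C\varepsilon}\bar m^{-1/2}$, and $v_j$ is within $n^{C\varepsilon}/\bar m$ of the line $\mathbb Rw$. Taking $j=1$ bounds the angle in (a) by $n^{C\varepsilon}H/\bar m\le n^{-c}$. With (8), every member then lies in the region

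$$Z=\Big\{|b-b_1|\le\frac{n^{C\varepsilon}}{\sqrt{\bar m}},\quad|b^\perp|\le Lh,\quad|v|\le Lh,\quad\mathrm{dist}(v,\mathbb Rv_1)\le\frac{n^{C\varepsilon}}{\bar m}\Big\}.$$

*The component contains one site.* Condition on $x_1$ and on the indices and positions of its support pair. With probability tending to one, $|x_1^\perp|>Lh$, so $x_1$ belongs to no support pair. The remaining instances are independent and uniform outside the empty cap and ball that define the pair. These have volume $o(1)$, so the conditional density is at most 2.

The expected number of pairs of remaining instances giving a point of $Z$ is

$$\lesssim n^{C\varepsilon}n^2h^2\bar m^{-3(d-1)/2}=n^{C\varepsilon}\big(H^2/\bar m^{3/2}\big)^{d-1}.$$

For pairs sharing one member with the support pair of $x_1$, it is $\lesssim n^{C\varepsilon}(H/\bar m)^{d-1}$. Since $2/d<3/(d+1)$, both tend to zero for small $\varepsilon$. So with probability tending to one, $Z$ contains no other site.

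Given the partition, $\lambda$ and $w$, the center of a component consisting of $n_k$ copies of $z_1$ is Gaussian. Its mean is $(\eta_0\mu_0+n_kb_1)/(\eta_0+n_k)$, and its precision is at least $n_k\lambda$. By Property 3, $n_k\ge\lambda/L^2$. Hence $|\mu-b_1|\le n^{C\varepsilon}/\bar m\le hn^{-c}$ with probability tending to one. This proves (a).

*The test error.* Under the same conditioning on $x_1$ and its pair, the expected number of other pairs of length at most $Lh$ with midpoint within $2h/L^2$ of $b_1$ is $O(L^{-d})$. So with probability tending to one, $b_1$ is the nearest boundary point throughout the ball of radius $h/L^2$ around it. By Theorem 2, this ball lies inside one class with probability tending to one. By (a), the piece passes within $hn^{-c}$ of its center. The piece therefore misclassifies at least a third of the ball, whichever side is called positive.

By exchangeability, with probability tending to one this holds for at least $n/2$ indices. A test point in the ball of index $i$ uses that index with probability $1/m_i\gtrsim1/\bar m$. The test error is therefore

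$$\gtrsim n\,(h/L^2)^d/\bar m\gtrsim n^{-2/(d+1)}.$$

Q.E.D.
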